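# Global Convergence of Collaborative l_0 Hyperspectral Unmixing after Rescaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—CSUnL0 is an alternating direction method of multipliers (ADMM) for row-sparse nonnegative unmixing. Its original convergence theorem omits the nonnegativity step, ties the sparsity weight to the stopping tolerance, and gives only a decrease of the augmented Lagrangian before termination. This paper studies the complete iteration with fixed parameters. If the spectral norm of the library is below an absolute constant and the penalty exceeds a threshold independent of the tolerance, then from every initial point the support settles and the iterates converge linearly to a local minimizer. Every instance meets both conditions after a rescaling that preserves its minimizers. Periodic orbits show that neither condition can be dropped. For the reduced iteration of the original theorem and any penalty μ ≥ 1, we find the exact worst-case boundary for convergence on all data: a squared library norm of (μ+2)/(2μ+1). The case of equality is left open.**

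***Index Terms*—Hyperspectral unmixing, l_0 norm, nonconvex ADMM, global convergence, periodic orbit.**

## I. Introduction

Collaborative sparse unmixing explains all pixels of a hyperspectral image by the same few members of a spectral library. CLSUnSAL [1] promotes this structure with a convex penalty. Shi, Shi, Zhou and Xu [2] instead count the nonzero abundance rows. Their algorithm, CSUnL0, uses separate splitting variables for the data fit, the row count and the nonnegativity constraint.

Theorem 1 of [2] concerns a reduced iteration without the third variable. For $m$ library members, sparsity weight $\lambda$, penalty $\mu\ge2$ and stopping tolerance $\mathrm{tol}$, it assumes

$$\lambda\le \frac{\mu\,\mathrm{tol}^2}{m(4/\mu+2\sqrt2)^2}. \tag{1}$$

It concludes that the augmented Lagrangian decreases and is bounded below until the algorithm stops. It does not assert that the iterates converge, and the admissible range of $\lambda$ vanishes with the tolerance.

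Four kinds of general results are relevant:

- The first kind uses a smooth block to control the multipliers [3]–[6]. It applies if thresholding and projection are merged and the data term is left unsplit, but that is a different algorithm.
- The second kind gives local convergence for unions of convex pieces [7], [8]. Cycles for other nonconvex problems appear in [3], [7].
- The third kind treats l_0 problems by changing the formulation or the algorithm [9], [10].
- The fourth kind allows a nonsmooth penalty together with a constraint. Xie, Yang and Li [11] prove local convergence for polyhedral convex penalties. The closest global result known to us is that of Lin, Yang, Chen and Ma [12], who split the two terms and keep the penalty parameter fixed. They require a Lipschitz, weakly convex regularizer, which excludes the row count.

This paper makes three contributions.

1. For the complete iteration, we prove linear convergence from every initial point when the library norm is small and the penalty is large (Theorem 1). Rescaling enforces both conditions. We assume nothing about rank, coherence or boundedness of the iterates.

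2. For the reduced iteration, we remove (1) and prove linear convergence whenever $\mu\ge1$ and $\|A\|_2^2<(\mu+2)/(2\mu+1)$ (Theorem 2).

3. We construct cycles showing that this last bound cannot be raised and that neither numbered condition of Theorem 1 can be dropped (Theorem 3).

Section II fixes the model and the iteration. Section III states the convergence results, and Section IV gives the counterexamples and limitations. Section V concludes. All proofs are in the Appendix.

## II. The Unmixing Model and the CSUnL0 Iteration

Let $A\in\mathbb R^{L\times m}$ be the library and $Y\in\mathbb R^{L\times K}$ an image with $K$ pixels. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|A\|_2$ for the spectral norm, and $\alpha$ for the largest column norm of $A$. For any sequence, $\Delta X^k=X^{k+1}-X^k$. The model is

$$\min_{X\ge0}\ \tfrac12\|AX-Y\|^2+\lambda\|X\|_{2,0}, \tag{2}$$

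where $\lambda>0$ and $\|X\|_{2,0}$ counts the nonzero rows of $X$.

Put $\tau=\sqrt{2\lambda/\mu}$. The map $\mathcal{RH}$ keeps the rows of norm greater than $\tau$ and sets the others to zero. Stack $G=[A;I;I]$, and divide $V,U,Z$ into three corresponding blocks. From an arbitrary $(V^0,U^0)$, CSUnL0 computes

$$\begin{aligned}
X^{k+1}&=(G^TG)^{-1}G^T(V^k-U^k), & Z^{k+1}&=GX^{k+1}+U^k,\\
V_1^{k+1}&=(Y+\mu Z_1^{k+1})/(1+\mu), & V_2^{k+1}&=\mathcal{RH}(Z_2^{k+1}),\\
V_3^{k+1}&=\max(Z_3^{k+1},0), & U^{k+1}&=Z^{k+1}-V^{k+1}.
\end{aligned} \tag{3}$$

This is Algorithm 2 of [2], with $U=-D$ and $a=\tau^2$. Its stopping test is $\sum_l\|\Delta U_l^k\|<\mathrm{tol}$.

The *reduced iteration* deletes the third block and the constraint $X\ge0$. It is the iteration in Note 1 of [2].

We use the Douglas–Rachford form of ADMM [13]. Let $P$ be the orthogonal projector onto the range of $G$, and put $Q=I-P$ and $R^k=\Delta Z^k$. For $k\ge1$, (3) gives

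$$\begin{gathered}
Z^{k+1}=PV^k+QU^k,\qquad R^k=GX^{k+1}-V^k=-QV^k-PU^k,\\
\Delta U^k=GX^{k+1}-V^{k+1},\qquad \mu U_1^k=V_1^k-Y.
\end{gathered} \tag{4}$$

Also $V_3^k\ge0\ge U_3^k$, and the entrywise product of $V_l^k$ and $U_l^k$ vanishes for $l=2,3$.

Row $i$ is *active* at time $k\ge1$ if row $i$ of $Z_2^k$ has norm greater than $\tau$, and *inactive* otherwise. It *switches* at time $k$ if its status differs at $k$ and $k+1$. A switch forces $\|\Delta V_2^k\|>\tau$, so convergence requires finitely many switches.

## III. Convergence of CSUnL0

### A. Estimates along pixels and rows

Define $W^k=\|R^k\|^2+\mu\|U_1^k\|^2$. The first lemma shows that every trajectory reaches a point where $W^k$ is moderate.

**Lemma 1.** *For any $A$, $Y$ and $\lambda,\mu>0$, there is an index $1\le k_0\le1+\|Z^1\|^2/\tau^2$ with $W^{k_0}\le\|Y\|^2/\mu+\tau^2$. Moreover, the stopping test is eventually met if $\mu>12\|Y\|^2/\mathrm{tol}^2$.*

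*Proof.* See Appendix A. □

Let a subscript $j$ select pixel (column) $j$, and put $z_{ij}^k=((Z_2^k)_{ij},(Z_3^k)_{ij})\in\mathbb R^2$. Define

$$S_j^k=\sum_{i\text{ switches at }k}\big(\|z_{ij}^k\|^2+\|z_{ij}^{k+1}\|^2\big),\qquad
\Phi_j^k=\frac\mu2\|U_{1,j}^k\|^2+\langle U_j^k,R_j^k\rangle+10\|R_j^k\|^2 .$$

The function $\Phi$ is an augmented Lagrangian with the row count removed and a squared residual added. Lagrangian merit functions go back to [3], [4], and a residual-augmented one is used in [12]. The point here is that $\Phi$ can increase only at a switch.

**Lemma 2.** *If $\|A\|_2\le1$ and $\mu\ge1$, then for every pixel $j$ and every $k\ge1$,*

$$\tfrac14W_j^k\le\Phi_j^k\le16W_j^k,\qquad
\Phi_j^{k+1}+\tfrac12\big(\|\Delta V_j^k\|^2+\|\Delta U_j^k\|^2\big)\le\Phi_j^k+14S_j^k .$$

*Proof.* See Appendix B. □

The next lemma is the main step. It bounds the cost of all switches of one row, independently of the number of pixels and iterations. Fix a row $i$, write $z^k=(z_{ij}^k)_{j\le K}$, and let $g^k$ be row $i$ of $A^T(U_1^k+R_1^k)$.

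**Lemma 3.** *There are absolute constants $c_1\in(0,1]$ and $C_1\ge1$ with the following property. Let $n>k_0\ge1$. Suppose that $d,e^k\in\mathbb R^K$ satisfy $\|d\|\le c_1\tau$ and $|g_j^k|\le d_j+|e_j^k|$ for all $j$ and $k_0\le k<n$. Then*

$$\sum_{\substack{k_0\le k<n\\ i\text{ switches at }k}}\big(\|z^k\|^2+\|z^{k+1}\|^2\big)\le C_1\Big(\tau^2+\|\Delta z^{k_0}\|^2+\sum_{k_0\le k<n}\|e^k\|^2\Big).$$

*Proof.* See Appendix C. □

After the last switch the iteration is a convex one. The following consequence is standard in spirit; compare [7], [8].

**Lemma 4.** *If a trajectory of CSUnL0 or of the reduced iteration has finitely many switches, then $(X^k,V^k,U^k)$ converges R-linearly. The limit of $X^k$ is a local minimizer of the corresponding model, and its nonzero rows have norm at least $\tau$.*

*Proof.* See Appendix D. □

### B. Convergence theorems

**Theorem 1.** *There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $\mu\ge1$, and suppose that*

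1. $\|A\|_2\le c$,
2. $\alpha^2(\|Y\|^2+m\lambda)\le c\lambda\mu$.

*Then, from every initial point, the iterates of CSUnL0 converge R-linearly, and the limit of $X^k$ is a local minimizer of (2). With $k_0$ as in Lemma 1, at most $C(m+\|Y\|^2/\lambda)$ switches occur at times $k\ge k_0$, and*

$$\sum_{k\ge k_0}\big(\|\Delta V^k\|^2+\|\Delta U^k\|^2\big)\le C\,\frac{\|Y\|^2+m\lambda}{\mu}. \tag{5}$$

*Proof.* See Appendix E. □

One penalty therefore serves all tolerances. By (5), the stopping test is met within $k_0+1+O\big((\|Y\|^2+m\lambda)/(\mu\,\mathrm{tol}^2)\big)$ iterations.

**Note 1.** Replacing $(A,Y,\lambda)$ by $(sA,sY,s^2\lambda)$ multiplies the objective of (2) by $s^2$. For any fixed $\mu\ge1$, the new data satisfy both conditions once

$$s\|A\|_2\le c\qquad\text{and}\qquad s^2\alpha^2(\|Y\|^2+m\lambda)\le c\lambda\mu .$$

Theorem 1 thus covers every instance of (2) after a single rescaling.

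For the reduced iteration, no condition on $Y$ or $\lambda$ is needed.

**Theorem 2.** *Let $\mu\ge1$ and*

$$\|A\|_2^2<\frac{\mu+2}{2\mu+1}. \tag{6}$$

*Then for every $Y$, every $\lambda>0$ and every initial point, the reduced iteration converges R-linearly. The limit of $X^k$ is a local minimizer of $\frac12\|AX-Y\|^2+\lambda\|X\|_{2,0}$.*

*Proof.* See Appendix F. □

In particular, $\|A\|_2^2\le1/2$ suffices for all $\mu\ge1$.

## IV. Counterexamples and Discussion

We say that an iteration *cycles stably* if it has a periodic orbit containing a switch, and all initial points in some nonempty open set produce the same sequence of active sets as that orbit. None of these trajectories converges.

**Theorem 3.**

*(a) Let $m=L=K=1$, $A=\alpha>0$, $\lambda>0$ and $\mu\ge1$. There is $Y>0$ for which CSUnL0 cycles stably, along an orbit of period two with $X^k>0$. If $\alpha\le1/4$, this $Y$ satisfies $\alpha^2(Y^2+\lambda)<\lambda\mu$.*

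*(b) In the same setting, if $\alpha^2>(\mu+2)/(2\mu+1)$, there is $Y>0$ for which the reduced iteration cycles stably.*

*(c) For each of the two iterations, there are a matrix $A\in\mathbb R^{6\times6}$ and constants $\mu_0,C_0$ such that, for every $\lambda>0$ and $\mu\ge\mu_0$, the iteration cycles stably for some $Y\in\mathbb R^6$ with $\|Y\|^2\le C_0\lambda$.*

*Proof.* See Appendix G. □

### A. Sharpness of the conditions

By part (a), the constant in condition 2 cannot be raised to $1$, however small the library is. The same example shows that positivity of $X^k$ does not make the two iterations equivalent. For $\alpha\le1/4$, CSUnL0 cycles through positive values, while the reduced iteration converges on the same data by Theorem 2.

By part (b), the bound (6) cannot be raised.

By part (c), condition 1 cannot be dropped. For general libraries, no lower bound on $\mu$ in terms of $A$, $\lambda$ and an upper bound on $\|Y\|$ guarantees convergence. Lemma 1 still gives termination at a prescribed tolerance when $\mu$ is large.

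### B. Limitations

The constant $c$ produced by the proof is small, and we have not evaluated it. The linear rate depends on the instance. The parameters are fixed, so the continuation heuristic in the experiments of [2] is not covered.

The limit is only a local minimizer. Under condition 2, even $X=0$ belongs to a fixed point, so initialization still matters for the quality of the result.

Equality in (6) is not decided, and the library in part (c) is not claimed to be entrywise nonnegative.

## V. Conclusion

After a rescaling of the data, CSUnL0 with fixed parameters and its nonnegativity step identifies a support and converges linearly from every initial point. The conditions involve no stopping tolerance, and cycles can occur when either is removed. For the reduced iteration with $\mu\ge1$, the value $(\mu+2)/(2\mu+1)$ of the squared library norm separates convergence on all data from possible cycling.

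## APPENDIX

### A. Proof of Lemma 1

By (4) and orthogonality,

$$\|Z^{k+1}\|^2+\|R^k\|^2=\|V^k\|^2+\|U^k\|^2=\|Z^k\|^2-\tfrac2\mu\langle V_1^k,V_1^k-Y\rangle .$$

Since $2\langle V_1,V_1-Y\rangle\ge\|V_1-Y\|^2-\|Y\|^2$, we obtain

$$\|Z^{k+1}\|^2+W^k\le\|Z^k\|^2+\|Y\|^2/\mu. \tag{7}$$

If $W^k>\|Y\|^2/\mu+\tau^2$ for $k=1,\dots,n$, summing (7) gives $n\tau^2<\|Z^1\|^2$. This proves the first claim.

From (4),

$$R^k=\Delta V^k+\Delta U^k,\qquad R^{k+1}=P\Delta V^k+Q\Delta U^k. \tag{8}$$

Hence $\Delta U^k=PR^k+(Q-P)R^{k+1}$, and so

$$\Big(\sum_l\|\Delta U_l^k\|\Big)^2\le3\|\Delta U^k\|^2\le6\big(\|R^k\|^2+\|R^{k+1}\|^2\big).$$

By (7), the averages of the right side over $k\le n$ have limit superior at most $12\|Y\|^2/\mu$. The second claim follows. □

### B. Proof of Lemma 2

Equations (4) and (8) hold column by column. We fix a pixel and drop its index. Quantities without a time index are taken at time $k$. Note that $\|G\|_2^2\le3$.

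*Step 1: bounds on $\Phi$.* Consider the contribution $U_{2i}R_{2i}+U_{3i}R_{3i}$ of row $i$ to $\langle U,R\rangle$.

- If the row is active, then $U_{2i}=0$, and the contribution is $(U_{2i}+U_{3i})R_{3i}$.
- If it is inactive, then $R_{3i}=R_{2i}-V_{3i}$ and $U_{3i}V_{3i}=0$, and the contribution is $(U_{2i}+U_{3i})R_{2i}$.

By (4), $U_2+U_3=-G^TR-A^TU_1$. Therefore

$$|\langle U,R\rangle|\le\big(2\|U_1\|+\sqrt3\|R\|\big)\|R\|\le\tfrac14\|U_1\|^2+6\|R\|^2 .$$

Since $\mu\ge1$, this gives $W/4\le\Phi\le16W$.

*Step 2: change of the residual.* Put

$$\Gamma=\langle\Delta U_1,\Delta V_1\rangle+\langle\Delta U_3,\Delta V_3\rangle\ge\|\Delta U_1\|^2,\qquad
H=\|Q\Delta V\|^2+\|P\Delta U\|^2+2\Gamma .$$

Only switching rows contribute to $\langle\Delta U_2,\Delta V_2\rangle$ and $\langle U_2^{k+1},\Delta V_2\rangle$. Each contributes at most $|Z_{2i}^kZ_{2i}^{k+1}|$ in absolute value. Both inner products are therefore bounded by $S/2$ in absolute value. By (8),

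$$\|R^{k+1}\|^2-\|R^k\|^2=-\|Q\Delta V\|^2-\|P\Delta U\|^2-2\langle\Delta U,\Delta V\rangle\le-H+S. \tag{9}$$

*Step 3: change of the multipliers.* A row that does not switch satisfies

$$(\Delta U_{2i})^2+(\Delta U_{3i})^2\le(\Delta U_{2i}+\Delta U_{3i})^2+(\Delta V_{2i}-\Delta V_{3i})^2 .$$

This is clear if the row is active, because then $\Delta U_{2i}=0$. It is also clear if $V_{3i}^k,V_{3i}^{k+1}>0$, because then $\Delta U_{3i}=0$. In the remaining case $\Delta V_{2i}=0$, and (4) gives $|\Delta U_{2i}-\Delta U_{3i}|=V_{3i}^{k+1}\le|\Delta V_{3i}|$, which implies the inequality.

The switching rows contribute at most $2S$ to $\|\Delta U\|^2$. Moreover,

$$\|\Delta U_2+\Delta U_3\|^2=\|G^TP\Delta U-A^T\Delta U_1\|^2\le6\|P\Delta U\|^2+2\Gamma .$$

Blocks 2 and 3 of $P\Delta V$ coincide, so $\|\Delta V_2-\Delta V_3\|^2\le2\|Q\Delta V\|^2$. Together these estimates give

$$\|\Delta U\|^2\le6H+2S. \tag{10}$$

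*Step 4: descent.* By (4) and (8), we have $R^{k+1}-R^k=-\Delta V+P(\Delta V-\Delta U)$ and $PU^{k+1}=-P\Delta V$. Hence

$$\Delta\langle U,R\rangle=\langle\Delta U,\Delta V\rangle+\|\Delta U\|^2-\langle U^{k+1},\Delta V\rangle-\|P\Delta V\|^2+\langle P\Delta V,P\Delta U\rangle .$$

The last two terms sum to at most $\frac12\|P\Delta U\|^2-\frac12\|P\Delta V\|^2$. Also $\Delta(\frac\mu2\|U_1\|^2)\le\langle U_1^{k+1},\Delta V_1\rangle$ and $\langle U_3^{k+1},\Delta V_3\rangle\ge0$. Thus

$$\Delta\Big(\frac\mu2\|U_1\|^2+\langle U,R\rangle\Big)\le\|\Delta U\|^2-\tfrac12\|\Delta V\|^2+\tfrac12H+S .$$

Adding ten times (9) and using (10), we get

$$\Delta\Phi+\tfrac12\big(\|\Delta V\|^2+\|\Delta U\|^2\big)\le\tfrac32(6H+2S)-\tfrac{19}2H+11S\le14S .\qquad\square$$

### C. Proof of Lemma 3

In this proof, $C$ denotes absolute constants that may change from line to line. Write $z_j^k=(p_j^k,q_j^k)$.

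The $X$-update reads

$$2X^{k+1}=(V_2^k-U_2^k)+(V_3^k-U_3^k)-A^T(U_1^k+R_1^k).$$

Consequently

$$z_j^{k+1}=T_\pm z_j^k-\tfrac12g_j^k(1,1),\qquad T_\pm(p,q)=\tfrac12(p+|q|,\ q\pm p), \tag{11}$$

where the sign is $+$ exactly when the row is active at time $k$. On a whole row, $T_\pm$ acts pixel by pixel.

*Step 1: the planar maps.* On $q\ge0$, the map $T_+$ is the orthogonal projection onto the line $q=p$. On $q\le0$, it rotates by $45^\circ$ and scales by $1/\sqrt2$.

On $q\le0$, the map $T_-$ is the orthogonal projection onto the line $q=-p$. On $q\ge0$, it rotates by $-45^\circ$ and scales by $1/\sqrt2$.

Both maps are continuous and nonexpansive, and $T_\pm$ fixes the ray $\Lambda_\pm=\{(h,\pm h):h\ge0\}$ pointwise. At most four rotations, one projection and four further rotations bring any point to this ray. Thus $T_\pm^9(\mathbb R^2)\subset\Lambda_\pm$. We also have

$$\|T_+T_-^\ell z\|\le\|z\|/\sqrt2\qquad(\ell\ge1). \tag{12}$$

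Indeed, if $q\ge0$, the first step supplies the factor. Otherwise $T_-z=(h,-h)$ for some real $h$. If $h\ge0$, this point is fixed by $T_-$ and shrunk by $T_+$. If $h<0$, it is shrunk by $T_-$ and sent to zero by $T_+$.

In Steps 2 and 3, $\gamma_j$ denotes a bound for $|g_j^k|$ over the steps considered.

*Step 2: inactive runs.* Suppose that the row is inactive at times $s,\dots,t-1$. We claim that

$$\|z^k-T_-^{k-s}z^s\|\le C\|\gamma\|\qquad(s\le k\le t). \tag{13}$$

It suffices to treat one pixel. For $k\le s+10$, the claim follows from nonexpansiveness. For longer runs, write $T_-^9z^s=(h,-h)$ with $h\ge0$, and put $w=p-q$. By (11),

$$w^{k+1}=w^k+\max(q^k,0),\qquad q^{k+1}=-\tfrac12(w^k+g^k).$$

For $k\ge s+9$, monotonicity gives $w^k\ge w^{s+9}\ge2h-C\gamma$. Hence $q^k\le C\gamma$, and each increment of $w$ is at most $C\gamma$.

If $w^{k+2}>w^{k+1}$, then $q^{k+1}>0$. This forces $w^k<\gamma$, and so $w^{k+2}\le C\gamma$. It follows that

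$$w^k\le\max(w^{s+10},C\gamma)\le2h+C\gamma .$$

Thus $|w^k-2h|\le C\gamma$, and the recursion for $q$ gives $|q^k+h|\le C\gamma$. This proves (13).

*Step 3: active runs.* Suppose that the row is active at times $t,\dots,r-1$ and inactive at time $r$. We claim that

$$\|z^r\|\le\|T_+z^t\|+C\|\gamma\|,\qquad\|z^{r-1}\|\le\|z^t\|+C\|\gamma\|. \tag{14}$$

For $r-t\le9$, this follows from nonexpansiveness. Let $r-t\ge10$. For $t+9\le k\le r$, comparison with $T_+^9z^{k-9}$ shows that $z_j^k$ is within $C\gamma_j$ of $\Lambda_+$. Therefore

$$\big|\,\|z^k\|-\sqrt2\|p^k\|\,\big|\le C\|\gamma\|,\qquad\|z^r-z^{r-1}\|\le C\|\gamma\|. \tag{15}$$

Since $\|p^r\|\le\tau<\|p^{t+9}\|$, we obtain $\|z^r\|\le\|z^{t+9}\|+C\|\gamma\|$. Nonexpansiveness gives $\|z^{t+9}\|\le\|T_+z^t\|+C\|\gamma\|$, and (14) follows.

*Step 4: the initial run.* Put $E=\sum_{k_0\le k<n}\|e^k\|^2$. For any interval $J\subset[k_0,n)$, the vector with entries $\gamma_j=\max_{k\in J}|g_j^k|$ satisfies

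$$\|\gamma\|^2\le2\|d\|^2+2\sum_{k\in J}\|e^k\|^2. \tag{16}$$

If the row is never inactive in $[k_0,n]$, there is nothing to prove. Otherwise let $s_1$ be its first inactive time there, and take $J=[k_0,n)$ in (16).

If $s_1-k_0\ge10$, then (15) bounds $\|z^{s_1}\|$ and $\|z^{s_1-1}\|$ by $\sqrt2\tau+C\|\gamma\|$.

If $s_1-k_0\le9$, nonexpansiveness of $T_+$ gives $\|\Delta z^k\|\le\|\Delta z^{k_0}\|+C\|\gamma\|$ for $k_0\le k<s_1$. Hence $\|p^{k_0}\|\le\tau+C(\|\Delta z^{k_0}\|+\|\gamma\|)$. By (11), $|q^{k_0}|=p^{k_0}+2\Delta p^{k_0}+g^{k_0}$ entrywise, so $q^{k_0}$ obeys a bound of the same form.

In both cases, $\|z^{s_1}\|^2$ and, when $s_1>k_0$, also $\|z^{s_1-1}\|^2$ are at most

$$C\big(\tau^2+\|\Delta z^{k_0}\|^2+E\big). \tag{17}$$

*Step 5: summation over runs.* Let $s_1<t_1<s_2<t_2<\cdots$ be the starting times in $[s_1,n]$ of the successive inactive and active runs. Let $N$ be the number of the times $t_\nu$. Put $y_\nu=\|z^{s_\nu}\|$, and let $\gamma^{(\nu)}$ be the vector in (16) for $J=[s_\nu,s_{\nu+1})$. If $s_{\nu+1}$ does not exist, use $J=[s_\nu,n)$.

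By (13) and (14), the norm of $z$ at each of the times $t_\nu-1$, $t_\nu$, $s_{\nu+1}-1$, $s_{\nu+1}$ that exists is at most $y_\nu+C\|\gamma^{(\nu)}\|$. The switches at times $k\ge s_1$ therefore cost at most $C\Sigma$, where

$$\Sigma=\sum_{\nu\le N}\big(y_\nu^2+\|\gamma^{(\nu)}\|^2\big).$$

Since $\|z^{t_\nu}\|>\tau$, we also have $N\tau^2\le C\Sigma$.

Combining (12), (13) and (14) gives the contraction

$$y_{\nu+1}\le y_\nu/\sqrt2+C\|\gamma^{(\nu)}\| .$$

Hence $y_{\nu+1}^2\le\frac34y_\nu^2+C\|\gamma^{(\nu)}\|^2$. Summing, and applying (16) on the disjoint intervals, we get

$$\Sigma\le C\big(y_1^2+E+N\|d\|^2\big)\le C(y_1^2+E)+Cc_1^2\Sigma .$$

Choose $c_1\le1$ with $Cc_1^2\le1/2$. Then $\Sigma\le2C(y_1^2+E)$, and (17) completes the proof. □

### D. Proof of Lemma 4

Let $\mathcal I$ be the final active set. Replace $\mathcal{RH}$ by the linear map that keeps the rows in $\mathcal I$, and let $T:Z\mapsto PV+QU$ be the resulting piecewise affine map. The tail of the trajectory is an orbit of $T$.

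For two inputs $Z,Z'$, we have $\langle V-V',U-U'\rangle\ge0$ in every block. Orthogonality then gives

$$\|TZ-TZ'\|^2+\|(Z-TZ)-(Z'-TZ')\|^2\le\|Z-Z'\|^2. \tag{18}$$

The map $T$ has a fixed point. To see this, let $X^*$ minimize $\|AX-Y\|$ over the feasible matrices supported in $\mathcal I$. It exists because linear images of polyhedral cones are closed. Put $U_1^*=(AX^*-Y)/\mu$. Assign the rows of $-A^TU_1^*$ outside $\mathcal I$ to $U_2^*$ and those in $\mathcal I$ to $U_3^*$, and set the other rows to zero. In the reduced case, the rows of $A^TU_1^*$ in $\mathcal I$ vanish. By the optimality conditions, $GX^*+U^*$ is fixed by $T$. Thus (18) gives $R^k\to0$.

Robinson's theorem [14] states that a set-valued map whose graph is a finite union of convex polyhedra is locally upper Lipschitz at every point. Applied to $(I-T)^{-1}$ at $0$, it gives $\kappa>1$ such that $\operatorname{dist}(Z,\operatorname{Fix}T)\le\kappa\|Z-TZ\|$ whenever $\|Z-TZ\|$ is small enough.

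By (18), the squared distance to $\operatorname{Fix}T$ eventually contracts by the factor $1-\kappa^{-2}$ per step, and it bounds $\|R^k\|^2$. Hence $Z^k$ converges R-linearly. So do $X^{k+1}$, $V^k$ and $U^k$, which are Lipschitz functions of $Z^k$ on the tail.

At the limit, $V=GX$ and $G^TU=0$. These relations, with the block relations between $V$ and $U$, are the optimality conditions of the convex problem restricted to $\mathcal I$. The rows in $\mathcal I$ have norm at least $\tau$.

A nearby feasible matrix with the same row support therefore has no smaller objective. Any other nearby matrix has strictly larger support and pays at least $\lambda$ more, which exceeds the change in the continuous data term. So the limit is a local minimizer. □

### E. Proof of Theorem 1

We combine Lemmas 2 and 3 by a small-gain argument, a device from feedback theory [15]. Set

$$C_*=64+56(4C_1+1),\qquad c=\min\{(128C_1)^{-1/2},\ c_1^2/C_*\},\qquad\Theta=\|Y\|^2/\mu+m\tau^2 .$$

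By Lemma 1, $W^{k_0}\le\Theta$. For $n\ge k_0$, define

$$\Omega_n=\sum_j\max_{k_0\le k\le n}\mu\|U_{1,j}^k\|^2,\qquad
\mathcal S_n=\sum_{k_0\le k<n}\sum_jS_j^k,\qquad
\mathcal D_n=\sum_{k_0\le k<n}\big(\|\Delta V^k\|^2+\|\Delta U^k\|^2\big).$$

Sum Lemma 2 in time for each pixel separately, and then sum over the pixels. This gives

$$\max(\Omega_n,\,2\mathcal D_n)\le64\Theta+56\mathcal S_n. \tag{19}$$

We prove by induction that $\mathcal S_n\le(4C_1+1)\Theta$. This is trivial for $n=k_0$. If it holds for $n-1$, then $\Omega_{n-1}\le C_*\Theta$ by (19).

For row $i$, let $e^k$ be row $i$ of $A^TR_1^k$, and let $d_j=\alpha\max_{k_0\le k<n}\|U_{1,j}^k\|$. Then $|g_j^k|\le d_j+|e_j^k|$. By condition 2,

$$\|d\|^2=\frac{\alpha^2\Omega_{n-1}}\mu\le\frac{C_*\alpha^2(\|Y\|^2+2m\lambda)}{\mu^2}\le C_*c\,\tau^2\le c_1^2\tau^2 .$$

So Lemma 3 applies to every row. By (8), $\sum_{k_0\le k<n}\|R^k\|^2\le2\mathcal D_n$. Summing over the rows and using (19) and condition 1, we obtain

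$$\mathcal S_n\le C_1\big(m\tau^2+\|R^{k_0}\|^2+2\|A\|_2^2\mathcal D_n\big)\le2C_1\Theta+\tfrac12\Theta+\tfrac12\mathcal S_n .$$

This closes the induction.

Each switch contributes more than $\tau^2$ to $\mathcal S_n$. Since $\Theta/\tau^2=m+\|Y\|^2/(2\lambda)$, the bound on the number of switches follows. Inequality (19) gives (5), and Lemma 4 gives the convergence. □

### F. Proof of Theorem 2

Here we use whole matrices:

$$p^k=Z_2^k,\qquad y^k=2p^{k+1}-p^k,\qquad g^k=A^T(AX^{k+1}-V_1^k+U_1^k).$$

The reduced $X$-update is $X^{k+1}=V_2^k-U_2^k-g^k$. Hence

$$\Delta p^k=-U_2^k-g^k,\qquad X^{k+1}=y^k+g^k. \tag{20}$$

Let $e(p)=\min_V\{\frac12\|p-V\|^2+\frac{\tau^2}2\|V\|_{2,0}\}\ge0$. At $p^k$ the minimum is attained by $V_2^k$ [2, Lemma 1]. Using the same $V$ at $p^{k+1}$, and then (20), we get

$$e(p^{k+1})\le e(p^k)-\langle g^k,\Delta p^k\rangle-\tfrac12\|\Delta p^k\|^2. \tag{21}$$

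We now bound $\sum_k\langle g^k,\Delta p^k\rangle$ from below. This is a passivity estimate in the sense of [15]. We have

$$g^k=A^T\big(AX^{k+1}-Y-(\mu-1)U_1^k\big),\qquad(\mu+1)U_1^k-U_1^{k-1}=AX^k-Y .$$

Eliminate $U_1$ and use (20). Consider one pixel and one coordinate in an orthonormal eigenbasis of $A^TA$. Let $\theta\in[0,1)$ be the eigenvalue and $b$ the corresponding coordinate of $A^TY$. For $k\ge2$,

$$(\mu+1)(1-\theta)g^k-(1-\mu\theta)g^{k-1}=\theta\big((\mu+1)y^k-\mu y^{k-1}\big)-b. \tag{22}$$

Put

$$\rho=\frac{1-\mu\theta}{(\mu+1)(1-\theta)},\qquad\kappa=\frac{\theta(\mu-1)}{(\mu-\theta)(1-\theta)}\ge0,\qquad\bar g^k=\frac{\theta y^k-b}{\mu-\theta}.$$

Then $\rho<1$ because $\theta<\mu$, and $\rho>-1$ by (6). Equation (22) becomes

$$(g-\bar g)^k-\rho(g-\bar g)^{k-1}=\kappa(2\Delta p^k-\Delta p^{k-1}).$$

Define $\omega^1=0$ and $\omega^{k+1}=\rho\omega^k+\Delta p^k$. Then, for some constant $h$,

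$$g^k=\bar g^k+\kappa(2\omega^{k+1}-\omega^k)+h\rho^{k-1}. \tag{23}$$

The three terms satisfy

$$\begin{aligned}
\bar g^k\Delta p^k&=\Delta\Big[\frac{\theta p^2/2-bp}{\mu-\theta}\Big]^k+\frac{3\theta(\Delta p^k)^2}{2(\mu-\theta)},\\
(2\omega^{k+1}-\omega^k)\Delta p^k&=\frac{2-\rho}2\Delta[\omega^2]^k+\frac{1-\rho}4(\omega^{k+1}+\omega^k)^2+\frac{3(1+\rho)}4(\Delta\omega^k)^2,\\
h\rho^{k-1}\Delta p^k&\ge-\tfrac14(\Delta p^k)^2-h^2\rho^{2k-2}.
\end{aligned}$$

The first bracket is bounded below, because $b=0$ when $\theta=0$. Summing over time and coordinates gives

$$\sum_{k\le n}\langle g^k,\Delta p^k\rangle\ge-\text{const}-\tfrac14\sum_{k\le n}\|\Delta p^k\|^2,$$

with a constant independent of $n$. By (21), $\sum_k\|\Delta p^k\|^2<\infty$.

It follows that $\omega^k\to0$, and then $\Delta g^k\to0$ by (23). Since $V_2^k=p^{k+1}+g^k$, we get $\Delta V_2^k\to0$. There are thus finitely many switches, and Lemma 4 applies. □

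### G. Proof of Theorem 3

*Preliminaries.* For CSUnL0, put $r=2$ and $v=U_2+U_3$. For the reduced iteration, put $r=1$ and $v=U_2$. With $V^k=GX^k+U^{k-1}-U^k$, the updates of $X$ and $V_1$ are equivalent to

$$(A^TA+rI)\Delta X^k=-(2v^k-v^{k-1})-\gamma^k,\qquad\gamma^k=A^T(2U_1^k-U_1^{k-1}), \tag{24}$$

$$(\mu+1)U_1^k-U_1^{k-1}=AX^k-Y. \tag{25}$$

We construct periodic solutions of these linear equations and then check the thresholding and projection steps. Multiplying $Y$, $\tau$ and all iterates by one positive number preserves orbits. We may therefore first choose $\tau$ slightly above $1$, and rescale it to $\sqrt{2\lambda/\mu}$ at the end.

No row of $Z_2$ will have norm exactly $\tau$. By (18), the iteration map is nonexpansive for each fixed active set. By induction, every sufficiently close trajectory stays close and has the same active sets. Since $Z^1$ depends continuously on $(V^0,U^0)$, the cycling is stable.

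*Parts (a) and (b).* Put

$$\beta=\alpha^2\frac{2\mu+1}{\mu+2},\qquad\xi=\frac3{2(2r+\beta)},\qquad Y=\alpha(1-\xi)+\frac\mu{2\alpha}.$$

Substitution shows that (24) and (25) are solved by

$$X^k=1-\xi+(-1)^k\xi,\qquad U_2^k=\frac{1+(-1)^k}2,\qquad U_1^k=-\frac1{2\alpha}+\frac{(-1)^k\alpha\xi}{\mu+2},$$

with $U_3^k=0$ when $r=2$.

We have $\xi<1/2$ if $r=2$, and also if $r=1$ and $\beta>1$. Then $X^k>0$, which agrees with $U_3=0$. Moreover, $Z_2^k=X^k+U_2^{k-1}$ equals $1$ for even $k$ and $2-2\xi>1$ for odd $k$. Any $\tau\in(1,2-2\xi)$ therefore gives an orbit.

If $\alpha\le1/4$, then $\alpha Y\le9\mu/16$, while $\lambda\mu=\mu^2\tau^2/2>\mu^2/2$. Hence

$$\frac{\alpha^2(Y^2+\lambda)}{\lambda\mu}\le\frac{81}{128}+\frac1{16}<1 .$$

This ratio is unchanged by the final rescaling.

*Part (c).* Three rows will drop out one after another, for one step each. A long slow drift will then return them to their starting values.

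*Step 1: the library.* Divide the six rows into $\mathcal I=\{0,1,2\}$ and a second triple $\mathcal J$. Take the positive definite matrices

$$E=\begin{pmatrix}3&0&-6\\0&1&0\\-6&0&13\end{pmatrix},\qquad F=\begin{pmatrix}10&8&2\\8&40&14\\2&14&8\end{pmatrix}.$$

For $\rho\in(0,1)$ and $\varepsilon>0$, put $b=(1-\rho)/r$, $H=(F/b)^{1/2}$ and

$$B=\begin{pmatrix}\varepsilon^2(E+F)&\varepsilon bH\\\varepsilon bH&bI\end{pmatrix}.$$

The Schur complement of $bI$ is $\varepsilon^2E$, so $B\succ0$. For small $\varepsilon$, also $B\prec I/r$. Then $A=(B^{-1}-rI)^{1/2}$ is invertible, and $(A^TA+rI)^{-1}=B$. We will fix $\rho$, then $\varepsilon$, and finally let $\mu$ be large.

On $\mathcal J$ we impose

$$v_{\mathcal J}^k-v_{\mathcal J}^{k-1}=rX_{\mathcal J}^k. \tag{26}$$

Write $f^k=2v_{\mathcal I}^k-v_{\mathcal I}^{k-1}$. Given (26), equation (24) is equivalent to

$$\begin{aligned}
v_{\mathcal J}^{k+1}-2\rho v_{\mathcal J}^k+\rho v_{\mathcal J}^{k-1}&=-r\varepsilon bHf^k-r(B\gamma^k)_{\mathcal J},\\
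\Delta(X_{\mathcal I}-\varepsilon HX_{\mathcal J})^k&=-\varepsilon^2Ef^k-(B\gamma^k)_{\mathcal I}+\varepsilon H(B\gamma^k)_{\mathcal J}.
\end{aligned} \tag{27}$$

The first recursion is stable, because its characteristic roots have modulus $\sqrt\rho$.

*Step 2: one burst.* Start from rest with $\gamma=0$. Let $v_{\mathcal I}^l$ be the $l$th unit vector $\mathbf e_l$ for $l=0,1,2$, and let $v_{\mathcal I}$ vanish at all other times. By (26) and (27), $X_{\mathcal I}^k=\varepsilon^2x(k)$, where

$$x(k)=\sum_{l=0}^2\big(\psi(k-l)F-\phi(k-l)E\big)\mathbf e_l .$$

Both scalar sequences vanish at nonpositive arguments. At the arguments $1,2,\dots$, we have $\phi=(2,1,1,\dots)$. The sequence $\psi$ depends only on $\rho$ and decays geometrically. As $\rho\to0$, it tends uniformly to $(-2,3,-1,0,0,\dots)$. The limiting values of $x$ are:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|---|
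| $x_0$ | **0** | −26 | 11 | 19 | 1 | 1 | 3 |
| $x_1$ | 0 | **−16** | −58 | 83 | 1 | −15 | −1 |
| $x_2$ | 0 | 8 | **−16** | 4 | 3 | −15 | −7 |

In row $l$, the bold entry at $k=l$ lies at least $1$ below every other entry except the one at $k=l+1$.

Fix $\rho>0$ so that all values of $x$ are within $1/4$ of the table. We still have $x(0)=0$, and $x(k)\to x(\infty)=(3,-1,-7)^T$ geometrically.

*Step 3: periodic bursts.* Repeat the burst with period $N=\lceil\sqrt\mu\,\rceil$. We first solve for the zero-mean parts of all sequences, marked by a tilde. Constants in $O(\cdot)$ may depend on $\rho$ and $\varepsilon$, but not on $\mu$.

For a given zero-mean periodic $\tilde\gamma$, equations (26) and (27) with input $\tilde v_{\mathcal I}$ have a unique zero-mean periodic solution. The contribution of $\tilde\gamma$ to $\tilde v_{\mathcal J}$ and $\Delta\tilde X$ is $O(\|\tilde\gamma\|_\infty)$. Its contribution to $\tilde X$ is $O(N\|\tilde\gamma\|_\infty)$.

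In turn, (25) gives $\|\tilde U_1\|_\infty=O(\|\tilde X\|_\infty/\mu)$, and hence a new $\tilde\gamma$ of the same order. The resulting affine map on $\tilde\gamma$ has Lipschitz constant $O(N/\mu)$. It is a contraction for large $\mu$.

For $\tilde\gamma=0$, the sequence $\varepsilon^{-2}\Delta\tilde X_{\mathcal I}$ is the periodization of $\Delta x$ minus its mean $x(\infty)/N$. In particular $\tilde X=O(1)$. The fixed point therefore has $\tilde\gamma=O(1/\mu)$. The tails of earlier bursts are exponentially small in $N$, so at the fixed point

$$\varepsilon^{-2}\Delta X_{\mathcal I}^k=x(k+1)-x(k)-x(\infty)/N+O(1/\mu)\qquad(0\le k<N). \tag{28}$$

Summing gives

$$\varepsilon^{-2}(X_{\mathcal I}^k-X_{\mathcal I}^0)=x(k)-\tfrac kNx(\infty)+O(1/N).$$

We claim that, for large $\mu$,

$$X_l^k>X_l^l\qquad(l\in\mathcal I,\ \ 0\le k<N,\ \ k\ne l,\,l+1). \tag{29}$$

For $l=1,2$, this follows from the table. The table also gives it for $l=0$ and $k\le N/2$. For $N/2<k<N$, equation (28) gives $\varepsilon^{-2}\Delta X_0^k=-3/N+O(1/\mu)<0$. So $X_0^k$ decreases strictly to $X_0^N=X_0^0$. This proves (29).

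*Step 4: the means and the nonlinear steps.* Write a bar for the mean over a period. Choose $\bar X_{\mathcal I}$ so that $X_l^l=1$ for each $l$, and put $\bar X_{\mathcal J}=\bar v_{\mathcal J}=0$. The mean parts of (24) and (25) hold with

$$\bar U_1=-A^{-T}\bar v,\qquad Y=A\bar X-\mu\bar U_1 .$$

Since $\bar v=O(1/N)$, we have $\|Y\|=O(\sqrt\mu)$.

For large $\mu$, the table gives $|X_l^k-1|\le200\varepsilon^2$. The first recursion in (27) gives $\|v_{\mathcal J}\|_\infty\le C_\rho\varepsilon+O(1/\mu)$, where $C_\rho$ is independent of $\varepsilon$. Fix $\varepsilon$ small enough that, for all large $\mu$, we have $X_{\mathcal I}^k\ge1/2$ and $\|v_{\mathcal J}\|_\infty<1$.

On $\mathcal I$, set $U_2=v$, and $U_3=0$ if $r=2$. The projection step holds because $X_{\mathcal I}>0$. Row $l$ of $Z_2^k$ is $X_l^k+v_l^{k-1}$. It equals $1$ at $k=l$, is at least $3/2$ at $k=l+1$, and exceeds $1$ at all other times of the period by (29). The thresholding step therefore holds for $\tau$ slightly above $1$.

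On $\mathcal J$, set $U_2=v$ if $r=1$. If $r=2$, set $U_2=(v+1)/2$ and $U_3=(v-1)/2$ entrywise. By (26), $Z_2=U_2$ has entries in $(-1,1)$, and $Z_3=U_3<0$ when $r=2$. Both nonlinear steps hold on these rows too.

We have obtained a periodic orbit with switches. Rescaling $\tau$ to $\sqrt{2\lambda/\mu}$ gives $\|Y\|^2\le C_0\lambda$. □
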